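# Multilevel Online Algorithms and the Exact Cost of Regularized Kernel Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**—An online kernel algorithm makes $T$ updates on $T$ examples, but evaluates the kernel about $T^2/2$ times. This paper determines when that cost can be avoided. For a convex loss $\phi$ that is smooth outside a bounded interval, the smallest worst-case excess regularized risk attainable with $T$ examples and $B$ kernel evaluations is, up to constants,
$$\min\Big\{1,\ \frac1{\lambda T}+\omega\Big(\frac1{\lambda\sqrt B}\Big)\Big\}.$$
Here $\lambda$ is the regularization parameter and $\omega$ is the second modulus of smoothness of $\phi$. The same expression governs the error in the norm of the reproducing kernel Hilbert space. For fixed $\lambda$, the optimal rate is therefore attainable in linear time exactly when $\phi'$ is Lipschitz, and in subquadratic time exactly when $\phi$ is differentiable. The upper bound comes from a multilevel online algorithm that needs no capacity assumption and no matrix computation. The lower bound holds for all adaptive randomized algorithms. For the hinge loss, nearly linear time is recovered when little mass lies near the margin.

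**Index Terms**—Classification algorithm, online learning, kernel evaluations, multilevel Monte Carlo, modulus of smoothness, lower bounds.

## I. INTRODUCTION

This paper is about the amount of computation needed to learn a regularized kernel classifier when nothing is assumed about the capacity of the hypothesis space.

Let $X$ be a compact metric space and $K$ a Mercer kernel on $X$, normalized by $K(x,x)\le1$. Write $K_x=K(x,\cdot)$ and let $\mathcal H_K$ be the reproducing kernel Hilbert space (RKHS), so that $\|f\|_\infty\le\|f\|_K$. Examples $z_t=(x_t,y_t)$ are drawn independently from a distribution $\rho$ on $X\times\{1,-1\}$. For a convex loss $\phi:\mathbb R\to\mathbb R_+$, put $\mathcal E(f)=\int\phi(yf(x))\,d\rho$. The *regularizing function* and its off-line estimate are
$$f_\lambda=\arg\min_{f\in\mathcal H_K}\Big\{\mathcal E(f)+\frac\lambda2\|f\|_K^2\Big\},\tag{1}$$
$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1T\sum_{t=1}^T\phi(y_tf(x_t))+\frac\lambda2\|f\|_K^2\Big\}.\tag{2}$$
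We denote by $\Delta(f)$ the amount by which the objective in (1) exceeds its minimum. By strong convexity (see [22, Theorem 2]),
$$\frac\lambda2\|f-f_\lambda\|_K^2\le\Delta(f).\tag{3}$$

Throughout, $\phi'$ is the left derivative. The usual online algorithm [14], [22] starts from $f_1=0$ and sets
$$f_{t+1}=f_t-\eta_t\{g_ty_tK_{x_t}+\lambda f_t\}\tag{4}$$
with $g_t=\phi'(y_tf_t(x_t))$. Ying and Zhou [22] proved that it converges to $f_\lambda$ in $\mathcal H_K$ for general convex losses, with capacity independent rates. Their aim was an accuracy comparable to that of (2) at linear complexity. The accuracy is now well understood: suitable step sizes and averaging give $\mathbb E\Delta=O(1/(\lambda T))$ [15]. The complexity, however, is linear only in the number of updates. Computing $f_t(x_t)$ takes up to $t-1$ kernel values, so the running time is quadratic.

We show that linear time is attainable for some losses and impossible for others, and we find the exact cost in between.

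*Definition 1:* A loss $\phi:\mathbb R\to\mathbb R_+$ is *regular* if it is convex, differentiable at $0$ with $\phi'(0)<0$, and $\phi'$ is Lipschitz on $(-\infty,-A]$ and on $[A,\infty)$ for some $A$. Its *modulus of smoothness* is
$$\omega(\delta)=\sup_{u\in\mathbb R}\{\phi(u+\delta)+\phi(u-\delta)-2\phi(u)\}.$$

The hinge, least square and logistic losses are regular, as are the $q$-norm losses $(1-u)_+^q$ with $1\le q\le2$. We measure cost in the black-box model of [5], [9].

*Definition 2:* A *$(T,B)$-algorithm* knows $\phi$ and $\lambda$ and sees the labels $y_1,\dots,y_T$. It has access to the inputs only by requesting values $K(x_i,x_j)$, adaptively and possibly at random. For every $(X,K,\rho)$ it makes at most $B$ requests in expectation. It returns the coefficients of a function $\hat f=\sum_{t=1}^T\alpha_tK_{x_t}$.

Most methods for reducing the cost of kernel learning replace $\mathcal H_K$ by a smaller space. Nyström methods [16], [17], [20] do so with optimal prediction error for certain smooth losses. But in the worst case a function spanned by $k$ points is at squared RKHS distance of order at least $1/k$ from $f_\lambda$ (Section VI-C), so a short expansion cannot have the accuracy of (4) in $\mathcal H_K$. The doubly stochastic method of [7] still does work proportional to $t$ at step $t$.

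The closest earlier work is by Cesa-Bianchi, Mansour and Shamir [5]. They introduced lower bounds for the objective (2) under a budget of kernel evaluations, and obtained a sharp bound for the absolute loss. Fernández, Woodruff and Yasuda [9] determined the cost of approximating the coefficient vector of kernel ridge regression. They asked for the cost of a guarantee on the objective value, noting that the bound of [5] was not known to be tight.

Our algorithm rests on multilevel Monte Carlo [10] in its unbiased form [19]. That method has been applied to stochastic optimization in [3], [12]. Asi et al. [1] use outputs of stochastic gradient descent at dyadic times as levels, in order to estimate a minimizer with small bias. Here such levels are fed back into the run that produced them, where they replace the exact evaluation of the current iterate.

## II. MAIN RESULTS

Our first main result gives the trade-off between examples, computation and accuracy. Below, $c$ and $C$ denote positive constants that depend only on $\phi$ and may change from line to line.

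*Theorem 1:* Let $\phi$ be regular. There is $\lambda_0\in(0,1]$, depending only on $\phi$, such that the following holds for $0<\lambda\le\lambda_0$, $T\in\mathbb N$ and $B\ge1$, with
$$\varepsilon=\min\Big\{1,\ \frac1{\lambda T}+\omega\Big(\frac1{\lambda\sqrt B}\Big)\Big\}.\tag{5}$$

1) There is a $(T,B)$-algorithm with $\mathbb E\Delta(\hat f)\le C\varepsilon$ for every $(X,K,\rho)$. Its expected running time is $O(B)$.

2) For every $(T,B)$-algorithm there is a triple $(X,K,\rho)$ with $\frac\lambda2\mathbb E\|\hat f-f_\lambda\|_K^2\ge c\varepsilon$.

By (3), both the excess regularized risk and $\lambda\|\hat f-f_\lambda\|_K^2$ have minimax order (5), with no logarithmic gap. In running times, one evaluation of the kernel, or of the derivative of the possibly smoothed loss, counts as one operation. The two parts are proved in Sections V and VI.

The upper bound follows from our second main result. It involves a constant $Q\ge2$ such that
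$$\phi'(u)^2\le Q\,(\phi(0)+\phi(u)),\qquad u\in\mathbb R.\tag{6}$$
If $\phi'$ is $H$-Lipschitz, then $\phi'^2\le2H\phi$, and $Q=\max\{2,2H\}$ will do.

*Theorem 2:* Let $\phi:\mathbb R\to\mathbb R_+$ be convex with $H$-Lipschitz derivative, $H>0$, and let (6) hold. Let $0<\lambda\le1$ and $m=\lceil10^4H/\lambda\rceil$. For every $T$, the iterates $f_t$ of the multilevel online algorithm (Definition 3) and their weighted averages $\bar f_t$ satisfy
$$\mathbb E\Delta(\bar f_T)\le\frac{32Q\phi(0)}{\lambda T},\qquad\mathbb E\|f_{T+1}-f_\lambda\|_K^2\le\frac{32Q\phi(0)}{\lambda^2T}.\tag{7}$$
In expectation, the first $T$ steps take at most $80mT$ kernel evaluations and $O(mT)$ time.

The algorithm does not need to know $T$, and its average cost per example does not grow with $T$. We have not optimized the constants. Theorem 2 is proved in Section IV.

### A. Losses that allow linear complexity

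*Corollary 1:* Let $\phi$ be regular and fix $0<\lambda\le\lambda_0$. Consider the rate $\mathbb E\|\hat f-f_\lambda\|_K^2=O(1/T)$, uniformly in $(X,K,\rho)$. It is attainable with $B=O(T)$ if and only if $\phi'$ is Lipschitz on $\mathbb R$. It is attainable with $B=o(T^2)$ if and only if $\phi$ is differentiable.

Table I shows what Theorem 1 gives for the standard losses.

**TABLE I. Necessary and sufficient numbers of kernel evaluations, up to constants**

| loss | $\omega(\delta)$ | for $\mathbb E\Delta\le\varepsilon$, $\varepsilon$ small | for rate $1/T$, $\lambda$ fixed |
|---|---|---|---|
| hinge | $\delta$ | $\lambda^{-2}\varepsilon^{-2}$ | $T^2$ |
| $q$-norm, $1<q<2$ | $\delta^q$ | $\lambda^{-2}\varepsilon^{-2/q}$ | $T^{2/q}$ |
| least square, 2-norm, logistic | $\delta^2$ | $\lambda^{-2}\varepsilon^{-1}$ | $T$ |

The quadratic cost of the hinge loss comes from distributions with much mass close to the margin. Our third main result shows that without such mass the support vector machine can also be learned in nearly linear time.

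*Theorem 3:* Let $\phi(u)=(1-u)_+$ and $0<\lambda\le1$. Suppose that, for a known $M\ge1$,
$$\rho\{|1-yf_\lambda(x)|\le s\}\le Ms,\qquad s\ge0.\tag{8}$$
There is an online algorithm of the form (4) that satisfies (7) with $Q=2$, and whose step $t$ takes at most $1536M^2\lambda^{-2}\lceil\log_2t\rceil^4$ kernel evaluations in expectation.

Theorem 3 and the corollaries are proved in Section VII.

### B. The off-line scheme and the misclassification error

Theorem 1 also determines the cost of solving (2) on a given data set.

*Corollary 2:* Let $\phi$ be regular, $0<\lambda\le\lambda_0$, $B\ge1$ and $\varepsilon=\min\{1,\omega(1/(\lambda\sqrt B))\}$. On any data set of any size, the objective (2) can be minimized to expected accuracy $C\varepsilon$ with $B$ kernel evaluations in expectation. If $T\ge C/(\lambda\varepsilon)$, no algorithm with this budget attains expected accuracy $c\varepsilon$ on all data sets of size $T$.

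For a loss with Lipschitz derivative and fixed $\lambda$, the choice $B=T\log T$ gives $\mathbb E\|\hat f-f_{\mathbf z,\lambda}\|_K^2=o(1/T)$. Thus $\hat f$ inherits any limit law of $\sqrt T(f_{\mathbf z,\lambda}-f_\lambda)$ in $\mathcal H_K$.

Now let $\mathcal R$ be the misclassification error, $f_c$ the Bayes rule, and $\mathcal E^*$ the infimum of $\mathcal E$ over measurable functions. Let $\mathcal D(\lambda)=\mathcal E(f_\lambda)-\mathcal E^*+\frac\lambda2\|f_\lambda\|_K^2$. We say that $\rho$ has noise exponent $\tau\in[0,1]$ if $\rho_X(\operatorname{sgn}f\ne f_c)$ is at most a fixed multiple of $(\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c))^\tau$ for all $f$.

*Corollary 3:* Let $\phi(u)=(1-u)_+^q$ with $1<q\le2$. Assume that $\mathcal D(\lambda)=O(\lambda^\beta)$ for some $0<\beta\le1$, and that $\rho$ has noise exponent $\tau$. With $\lambda=T^{-1/(1+\beta)}$, the rate
$$\mathbb E\,\mathcal R(\operatorname{sgn}\hat f)-\mathcal R(f_c)=O\Big(T^{-\frac{\beta}{(1+\beta)(2-\tau)}}\Big)$$
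is attained in expected time $O\big(T^{\frac{2(q+\beta)}{q(1+\beta)}}\big)$, which is subquadratic.

### C. Comparison of complexity bounds

Kernel stochastic gradient methods [15], [21] reach accuracy $\varepsilon$ in the regularized objective with about $(\lambda\varepsilon)^{-2}$ evaluations. Table I shows that this is optimal for the hinge loss and can be improved by a factor $1/\varepsilon$ for smooth losses.

For the least square loss and fixed $\lambda$, the coefficient guarantee of [17] (see [9, Section 2.2]) gives RKHS error $T^{-1/2}$ with about $T^{3/2}$ evaluations. Theorem 2 needs $O(T)$. This is consistent with the lower bound of [9], because our coefficients are individually inaccurate and only the function they define is accurate. Corollary 2 answers the question of [9] on objective values, for additive error and in terms of $\lambda$.

When $q=2$ and $\beta=1$, Corollary 3 gives the time $T^{3/2}$ familiar from Nyström methods [16], [20]. We do not claim that the time in Corollary 3 is optimal for the misclassification error.

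## III. LEARNING SEQUENCES WITH ESTIMATED DERIVATIVES

In this section we show how much noise (4) can tolerate in $g_t$. Let $0<\lambda\le1$, let $\phi:\mathbb R\to\mathbb R_+$ be convex and satisfy (6), and put
$$t_0=\frac{8Q}\lambda,\qquad w_t=t+t_0-1,\qquad\eta_t=\frac2{\lambda w_{t+1}},\qquad\bar f_n=\frac{\sum_{t=1}^nw_tf_t}{\sum_{t=1}^nw_t}.\tag{9}$$
The weighting follows [15]. Write $S=32Q\phi(0)/\lambda$ and $\Delta_t=\mathbb E\Delta(f_t)$.

We let each $g_t$ be a bounded random variable whose conditional mean, given the past and $z_t$, is $\phi'(y_tf_t(x_t))$. Put
$$v_t=\mathbb E\big(g_t-\phi'(y_tf_t(x_t))\big)^2.$$

*Lemma 1:* Suppose that
$$v_t\le\lambda\,(S/8+t\Delta_t/4)\tag{10}$$
for all $t\le n$. Then $\mathbb E\Delta(\bar f_n)\le S/n$ and $\mathbb E\|f_{n+1}-f_\lambda\|_K^2\le S/(\lambda n)$.

*Proof:* Let $G_t=g_ty_tK_{x_t}+\lambda f_t$. The minimum in (1) is at most $\phi(0)$, and $2\lambda\le Q$. Conditional unbiasedness and (6) therefore give
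$$\mathbb E\|G_t\|_K^2\le v_t+2\mathbb E\phi'(y_tf_t(x_t))^2+2\lambda^2\mathbb E\|f_t\|_K^2\le v_t+2Q(2\phi(0)+\Delta_t).$$
By (10),
$$\frac1\lambda\mathbb E\|G_t\|_K^2\le\frac S4+\frac{t+t_0}4\Delta_t\le\frac S4+\frac{w_t}2\Delta_t.$$

Given the past, the mean of $G_t$ is a subgradient at $f_t$ of the $\lambda$-strongly convex objective in (1). With $\epsilon_t=\mathbb E\|f_t-f_\lambda\|_K^2$, it follows that
$$\epsilon_{t+1}\le(1-\lambda\eta_t)\epsilon_t-2\eta_t\Delta_t+\eta_t^2\,\mathbb E\|G_t\|_K^2.$$
Note that $1-\lambda\eta_t=w_{t-1}/w_{t+1}$. Multiply by $\frac\lambda4w_tw_{t+1}$ and sum over $t\le n$. Since $\frac\lambda2\epsilon_1\le\phi(0)$ and $S=4t_0\phi(0)$, we obtain
$$\frac\lambda4w_nw_{n+1}\epsilon_{n+1}+\frac12\sum_{t=1}^nw_t\Delta_t\le\frac{t_0^2\phi(0)}2+\frac{nS}4\le\frac{w_{n+1}S}4.$$
Both claims follow from $w_n\ge n$, $\sum_{t\le n}w_t\ge nw_{n+1}/2$, and the convexity of $\Delta$. ∎

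With the step sizes (9),
$$f_t=-\frac2{\lambda w_{t-1}w_t}\sum_{s<t}w_sg_sy_sK_{x_s}.\tag{11}$$
An update thus stores one number, and the coefficients of $\bar f_n$ can be formed in $O(n)$ operations.

## IV. THE MULTILEVEL ONLINE ALGORITHM

In this section $\phi'$ is $H$-Lipschitz. We estimate $\phi'(y_tf_t(x_t))$ by sampling one term of a telescoping sum, which runs through increasingly accurate and increasingly expensive approximations of $f_\lambda$. Their accuracy is measured by
$$\Gamma(f)=\int\big(\phi'(yf(x))-\phi'(yf_\lambda(x))\big)^2d\rho.$$
The next inequality is familiar from variance reduction [13].

*Lemma 2:* For $f\in\mathcal H_K$ we have $\Gamma(f)\le2H\Delta(f)$.

*Proof:* By the first order condition for (1),
$$\Delta(f)=\int\{\phi(yf)-\phi(yf_\lambda)-\phi'(yf_\lambda)\,y(f-f_\lambda)\}\,d\rho+\frac\lambda2\|f-f_\lambda\|_K^2.$$
Now use $\phi(a)-\phi(b)-\phi'(b)(a-b)\ge(\phi'(a)-\phi'(b))^2/(2H)$ [18, Theorem 2.1.5]. ∎

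The average $\bar f_n$ costs $n$ evaluations, and $\Gamma(\bar f_n)$ is of order $1/n$. Using these averages directly as levels would lose a factor $\log^2T$. We remove this factor by improving the intermediate levels with a noiseless least square recursion. Its analysis is classical [4], and a related recursion is used in [6] to sparsify support vector machines.

*Lemma 3:* Let $a,a'\in\mathcal H_K$, and let $x_1',\dots,x_k'$ be independent draws from $\rho_X$. Put
$$u_1=a,\qquad u_{s+1}=u_s+\big(a'(x_s')-u_s(x_s')\big)K_{x_s'},\qquad h=\frac1k\sum_{s=1}^ku_s.\tag{12}$$
Then $\mathbb E\|h-a'\|_{L^2_{\rho_X}}^2\le\|a-a'\|_K^2/k$.

*Proof:* As $K(x,x)\le1$, we have $\|u_{s+1}-a'\|_K^2\le\|u_s-a'\|_K^2-(u_s-a')(x_s')^2$. Take expectations, sum over $s$, and use convexity. ∎

*Definition 3:* The *multilevel online algorithm* is (4) with the step sizes (9) and the following $g_t$. For $t\le m$, take $g_t=\phi'(y_tf_t(x_t))$. For $J\ge1$, epoch $J$ consists of the steps $m2^{J-1}<t\le m2^J$. Write $a_j=\bar f_{m2^j}$.

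1) At the start of epoch $J$, for each $0\le j<J$, let $i=i_j=\lfloor\frac13\min\{j,J-1-j\}\rfloor$. If $i=0$, put $h_j=a_j$. Otherwise let $h_j$ be the function $h$ in (12) with $a=a_j$, $a'=a_{j+i}$, and the $k=m2^i$ inputs that follow $x_{m2^{j+i}}$.

2) At step $t$ of the epoch, put $h_J=f_t$. For $1\le j\le J$ let
$$D_j=\phi'(y_th_j(x_t))-\phi'(y_th_{j-1}(x_t)),\qquad\mu_j=\min\{j,J-j\},\qquad p_j=2^{-j-\mu_j/6}.$$
Select level $j$ with probability $p_j$, and no level with the remaining probability. Set $g_t=\phi'(y_th_0(x_t))+D_j/p_j$, omitting the last term if no level is selected. Only the selected $D_j$ is computed.

If $i\ge1$, then $j+i+1\le J-1$. So the inputs used in 1) have all been seen before the epoch starts. They are also independent of the pair $(a_j,a_{j+i})$.

*Proof of Theorem 2:* The sum of the $D_j$ telescopes, so $g_t$ has the required conditional mean. We verify (10) by induction on $t$. It is trivial for $t\le m$.

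Let $t$ lie in epoch $J$, and assume (10) at all earlier steps. By Lemma 1, $\mathbb E\Delta(a_j)\le S/(m2^j)$ for $j<J$. By (3), $\mathbb E\|a_j-a_{j+i}\|_K^2\le8S/(\lambda m2^j)$. If $i=i_j\ge1$, Lemmas 2 and 3 give
$$\mathbb E\Gamma(h_j)\le2\mathbb E\Gamma(a_{j+i})+2H^2\mathbb E\|h_j-a_{j+i}\|_{L^2_{\rho_X}}^2\le\Big(4+\frac{16H}{\lambda m}\Big)\frac{HS}{m2^{j+i}}\le\frac{5HS}{m2^{j+i}}.$$
If $i=0$, the final bound follows from Lemma 2 alone.

All the $h_j$ are independent of $z_t$, so $\mathbb ED_j^2\le2\mathbb E\Gamma(h_j)+2\mathbb E\Gamma(h_{j-1})$. For $1\le j<J$, both $i_j$ and $i_{j-1}$ are at least $\mu_j/3-1$. For $j=J$ we use $\mu_J=0$ and $\mathbb E\Gamma(f_t)\le2H\Delta_t$. Thus
$$\mathbb ED_j^2\le\frac{60HS}m\,2^{-j-\mu_j/3}+4H\Delta_t\,\mathbf 1_{j=J}.$$
Now $\sum_j2^{-\mu_j/6}\le2/(1-2^{-1/6})\le19$ and $1/p_J=2^J\le2t/m$. Hence
$$v_t\le\sum_{j=1}^J\frac{\mathbb ED_j^2}{p_j}\le\frac Hm\,(1140S+8t\Delta_t).$$
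Since $H/m\le10^{-4}\lambda$, this proves (10). Lemma 1 then gives (7).

It remains to count evaluations. The function $h_0$ has fewer than $m$ terms, and $h_j$ has at most $2m2^j$. The expected cost of a step is therefore at most
$$m+\sum_jp_j\cdot3m2^j\le58m.$$
Building $h_j$ takes $m2^i$ rounds of at most $2m2^{j+i}$ evaluations each. As $2i\le\frac23(J-1-j)$, the preparation of epoch $J$ costs at most
$$2m^22^{J-1}\sum_{l\ge0}2^{-l/3}\le10m^22^{J-1}.$$
Summing over the epochs with $m2^{J-1}<T$ gives at most $20mT$. The total is below $80mT$. By (11), the other operations take time of the same order. ∎

Theorem 2 also gives the RKHS rate in linear time, for fixed $\lambda$, for the exponential loss and the $q$-norm losses with $q>2$. Indeed $\|f_\lambda\|_\infty\le\sqrt{2\phi(0)/\lambda}$. Replacing $\phi$ outside a slightly larger interval by a nonnegative, convex, continuously differentiable quadratic continuation therefore leaves $f_\lambda$ unchanged.

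## V. THE UPPER BOUND FOR GENERAL LOSS FUNCTIONS

We pass to a regular loss by smoothing. Such a loss has $\phi(0)>0$ and is not affine, so $0<\omega(\delta)<\infty$ for $\delta>0$. The modulus is continuous and nondecreasing, and [8, Chapter 2]
$$\omega(a\delta)\le4a^2\omega(\delta),\qquad a\ge1.\tag{13}$$
Define the Steklov mean
$$\phi_\delta(u)=\frac1{\delta^2}\int_{-\delta}^\delta\phi(u+s)(\delta-|s|)\,ds.$$

*Lemma 4:* Let $\phi$ be regular. Then $0\le\phi_\delta-\phi\le\omega(\delta)/2$ and $0\le\phi_\delta''\le\omega(\delta)/\delta^2$. Moreover, every $\phi_\delta$ satisfies (6) with a constant $Q$ that depends only on $\phi$.

*Proof:* The first claim follows by pairing $s$ with $-s$ in the integral. The second follows from $\delta^2\phi_\delta''(u)=\phi(u+\delta)+\phi(u-\delta)-2\phi(u)$.

In particular, $\phi_1'^2\le2\omega(1)\phi_1$. Since $\phi'$ is nondecreasing, $\phi_1'(u-1)\le\phi'(u)\le\phi_1'(u+1)$, and so $|\phi'-\phi_1'|\le\omega(1)$. Hence $\phi'^2\le4\omega(1)(\phi+\omega(1))$, which gives (6) for $\phi$. Jensen's inequality and $\phi(0)\le\phi_\delta(0)$ transfer it to $\phi_\delta$. ∎

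*Proof of Theorem 1, part 1):* Let $\delta=1/(\lambda\sqrt B)$. The output $\hat f=0$ has $\Delta(0)\le\phi(0)$, which suffices if $\varepsilon=1$ or $\delta>1$.

Otherwise we apply Theorem 2 to $\phi_\delta$, with $H=\omega(\delta)/\delta^2$. By (13), $H\ge\omega(1)/4$. Hence $m\le CH/\lambda$, and
$$\frac m{\lambda B}\le CH\delta^2=C\omega(\delta).\tag{14}$$
Let $n=\min\{T,\lfloor B/(80m)\rfloor\}$. If $n=0$, then (14) shows that $\omega(\delta)\ge c$, and $\hat f=0$ suffices again.

If $n\ge1$, run $n$ steps and output $\bar f_n$. This respects the budget. The objectives for $\phi_\delta$ and $\phi$ differ by a quantity in $[0,\omega(\delta)/2]$. By (7) and (14),
$$\mathbb E\Delta(\bar f_n)\le\frac{\omega(\delta)}2+\frac C{\lambda n}\le\frac{\omega(\delta)}2+\frac C{\lambda T}+\frac{Cm}{\lambda B}\le C\varepsilon.\qquad∎$$

## VI. LOWER BOUNDS

As in [5], [9], we use kernels for which locating an example among $d$ blocks costs about $d$ evaluations. Each of our blocks has a *source*, whose labels carry a weak hidden bias, and a *probe*, placed where $\phi$ bends most. The coefficient of the probe in $f_\lambda$ depends on the bias, but the labels of the probe say nothing about it.

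### A. A family of distributions

Fix $A\ge2$ so that $\phi'$ is Lipschitz on both half-lines $|u|\ge A-1$, and $\phi'(A)>\phi'(-A)$. Let $G=\sup_{|u|\le A+1}|\phi'(u)|$ and $\nu=-\phi'(0)$. Since $\phi'$ is continuous at $0$, there is $r\in(0,1]$ with $|\phi'(v)+\nu|\le\nu/16$ for $|v|\le r$. Put
$$\psi(v)=\frac{\phi'(v)-\phi'(-v)}2,\qquad\chi(v)=-\frac{\phi'(v)+\phi'(-v)}2.$$
For $|v|\le r$ we have $|\psi(v)|\le\nu/16$ and $\chi(v)\ge\nu/2$. If a label $y$ has mean $b$, then $\mathbb E[y\phi'(yv)]=\psi(v)-b\chi(v)$. By convexity, a function $f$ equals $f_\lambda$ as soon as
$$\lambda f+\int y\phi'(yf(x))K_x\,d\rho=0.\tag{15}$$

Let $0<\delta\le r/3$. Choose $u\in[-A,A]$ at which $\phi'(u+\delta)-\phi'(u-\delta)$ is at least half its supremum over $[-A,A]$. Write $\xi_\pm=\phi'(u\pm\delta)$ and $\theta=\xi_+-\xi_-\le2G$. Then, for some $c_1>0$ depending only on $\phi$,
$$\theta\ge c_1\delta,\qquad\phi'(3\delta)-\phi'(-3\delta)\le6\theta,\qquad\omega(\delta)\le C\theta\delta.\tag{16}$$
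The first two bounds follow by covering $[-A,A]$ and $[-3\delta,3\delta]$ with intervals of length $2\delta$. For the third, the second difference of $\phi$ at a point $v$ is at most $\delta(\phi'(v+\delta)-\phi'(v-\delta))$. This is at most $2\theta\delta$ if $|v|\le A$, and at most $C\delta^2$ otherwise.

Put $C_1=2A+G/(2c_1)$ and $a=r/C_1$. Choose positive $\pi_0$ and $\lambda_0\le1$, depending only on $\phi$, so small that
$$\pi_0\le\frac\nu{200G},\qquad\lambda_0\le\frac{\pi_0c_1}2,\qquad\lambda_0C_1+\frac{\pi_0G}2\le\frac{a\nu}{16}.\tag{17}$$
For $\lambda\le\lambda_0$ there is an even integer $d=2N$ with
$$\pi_0\theta/\delta\le\lambda d\le2\pi_0\theta/\delta.\tag{18}$$

Take orthonormal vectors $e_0,e_1,\dots,e_d,e_1',\dots,e_d'$, and let $K$ be the Euclidean inner product. The set $X$ consists of the following points.

- The sources $e_k$, $1\le k\le d$, each of mass $1/(2d)$.
- The probes $\frac12(e_0+e_k+e_k')$, $1\le k\le d$, each of mass $\pi_0/d$ and with label $1$.
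- The point $ae_0$, of mass $\frac12-\pi_0\ge\frac14$.

We identify $\mathcal H_K$ with the span of these vectors. Blocks $2l-1$ and $2l$ form *pair* $l$. Let $\sigma\in\{+,-\}^d$ range over the sign vectors with opposite signs within each pair.

*Lemma 5:* There are numbers $b_\pm,b_0,s_\pm$, independent of $\sigma$, such that
$$|b_\pm|\le\tfrac12,\qquad|b_+-b_-|\le C\theta,\qquad|b_0|\le1,\qquad|s_+-s_-|\ge\delta/4,$$
and the following holds. Let $\rho_\sigma$ give the label mean $b_{\sigma_k}$ at $e_k$ and mean $b_0$ at $ae_0$. Then its regularizing function satisfies (15), $\|f_\lambda\|_\infty\le A+1$, and $\langle f_\lambda,e_k'\rangle=s_{\sigma_k}$ for all $k$.

*Proof:* We prescribe the solution and solve for the label means. Put
$$s_\pm=-\frac{\pi_0\xi_\pm}{2\lambda d},\qquad v=2\delta+\frac{s_--s_+}2,\qquad v_0=2u-\frac{s_++s_-}2,$$
$$f=v_0e_0+\sum_{k=1}^d(\sigma_kv\,e_k+s_{\sigma_k}e_k').$$
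By (16) and (18), we have $\delta/4\le s_--s_+\le\delta/2$, $0<v\le3\delta\le r$, and $|v_0|\le C_1$. The function $f$ takes the value $\sigma_kv$ at source $k$, the value $u+\sigma_k\delta$ at probe $k$, and the value $av_0\in[-r,r]$ at $ae_0$.

The $e_k'$ component of (15) holds by the definition of $s_\pm$. The $e_k$ component holds if we set
$$b_\pm=\frac{\pi_0\xi_\pm\pm2\lambda dv\pm\psi(v)}{\chi(v)}.$$
By (18), $2\lambda dv\le12\pi_0\theta$. So (16) and (17) give
$$|b_\pm|\le\frac2\nu\Big(25\pi_0G+\frac\nu{16}\Big)\le\frac12,\qquad|b_+-b_-|\le\frac2\nu(25\pi_0+6)\,\theta.$$
Half of the blocks have each sign. The $e_0$ component of (15) therefore reads
$$\lambda v_0+\frac{\pi_0}4(\xi_++\xi_-)+\Big(\frac12-\pi_0\Big)a\,\big(\psi(av_0)-b_0\chi(av_0)\big)=0.$$
This defines $b_0$, and (17) gives $|b_0|\le\frac2\nu(\frac\nu{16}+\frac\nu4)\le1$. Thus (15) holds and $f=f_\lambda$. ∎

### B. The information in kernel evaluations

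*Proposition 1:* Let $\lambda\le\lambda_0$. There is $c_2>0$, depending only on $\phi$, such that the following holds with $\delta=\min\{r/3,\ c_2/(\lambda\sqrt B)\}$. For every $T$ and every $(T,B)$-algorithm, some $\rho_\sigma$ has
$$\frac\lambda2\mathbb E\|\hat f-f_\lambda\|_K^2\ge c\min\Big\{1,\ \omega\Big(\frac1{\lambda\sqrt B}\Big)\Big\}.$$

*Proof:* We first strengthen the algorithm. Tell it which inputs are sources, and reveal all other inputs completely. Consider a request for $K(x_i,x_j)$ with $i\ne j$, where one input is a source and the other is a source or a probe. Answer it by saying whether the two lie in the same pair. If they do, reveal both inputs, and call them *exposed*. These answers determine the requested kernel values. All other kernel values are known in advance.

For an example that is a source, the pair index is uniform on $\{1,\dots,N\}$ and independent of the label. Their joint law does not depend on $\sigma$. Given the pair index $l$ and the label $y$, the input is $e_{2l-1}$ with probability
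$$\frac{1+yb_{\sigma_{2l-1}}}{2+y(b_++b_-)}\in\Big[\frac14,\frac34\Big].\tag{19}$$

Next we bound the number of exposed sources. Fix a source example $i$, and condition on its label, on all other examples, and on the randomness of the algorithm. Consider the run in which every comparison involving $i$ is answered negatively. List the distinct pair indices with which $i$ is compared, in order, and let $k\le N$ be the length of the list.

The true run agrees with this run until the pair index of $i$ comes up. Hence $i$ is exposed with probability $k/N$. The expected number of requests involving $i$ is at least $k/2$: it is at least $(k+1)/2$ given that the index is in the list, and at least $k$ otherwise. So the probability of exposure is at most $2/N$ times the expected number of requests involving $i$. Each request involves two examples. Writing $n_l$ for the number of exposed sources in pair $l$, we obtain
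$$\sum_{l=1}^N\mathbb E_\sigma n_l\le\frac{4B}N.\tag{20}$$

Let $P_\sigma$ be the joint law of the randomness of the algorithm, everything it is told, and all pair indices. Let $\sigma^l$ be $\sigma$ with the signs in pair $l$ exchanged. The laws $P_\sigma$ and $P_{\sigma^l}$ differ only through a fresh draw from (19) each time a new source in pair $l$ is exposed. Each such draw contributes at most $6(b_+-b_-)^2$ to the Kullback–Leibler divergence. The chain rule, (20), Lemma 5 and (18) give
$$\frac1N\sum_{l=1}^N\mathrm{KL}(P_\sigma\|P_{\sigma^l})\le\frac{C\theta^2B}{N^2}\le C\lambda^2\delta^2B\le\frac12,$$
provided $c_2$ is small enough. By Pinsker's inequality, the total variation distances between $P_\sigma$ and $P_{\sigma^l}$ average to at most $1/2$.

We conclude by Assouad's argument. The coordinate $\langle\hat f,e_{2l-1}'\rangle$ is half the sum of the coefficients of the examples located at probe $2l-1$. It is therefore a function of what the strengthened algorithm knows. Rounding it to the nearer of $s_\pm$ gives a test for $\sigma_{2l-1}$. Averaged over $l$ and $\sigma$, this test errs with probability at least $1/4$. When it errs, the coordinate is off by at least $\delta/8$. So for some $\sigma$,
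$$\frac\lambda2\mathbb E\|\hat f-f_\lambda\|_K^2\ge\frac{\lambda N\delta^2}{512}\ge\frac{\pi_0\theta\delta}{1024}\ge c\,\omega(\delta),$$
by (18) and (16). The claim follows from (13). ∎

### C. The number of examples

*Proof of Theorem 1, part 2):* In view of Proposition 1, it remains to obtain the lower bound $c\min\{1,1/(\lambda T)\}$.

Let $X=\{e_1,\dots,e_d\}$ carry the uniform measure, where now $d=\max\{2T,\lceil\nu/(4\lambda r)\rceil\}$. Put $v=\nu/(4\lambda d)\le r$. Give every label the mean $(\nu/4+\psi(v))/\chi(v)\in[0,1]$. Then (15) shows that $f_\lambda=v\sum_ke_k$. An expansion over $T$ points vanishes on at least $d/2$ coordinates, so
$$\frac\lambda2\|\hat f-f_\lambda\|_K^2\ge\frac{\lambda dv^2}4=\frac{\nu^2}{64\lambda d}\ge c\min\Big\{1,\frac1{\lambda T}\Big\}.\qquad∎$$

## VII. THE HINGE LOSS AND THE COROLLARIES

### A. Nearly linear time for the hinge loss

For the hinge loss, a difference $D_j$ vanishes unless the example is close to the margin. We therefore refine with a probability that depends on the example, in the spirit of the adaptive sampling in [11]. Convergence in the RKHS norm is what makes this work, because it controls the error at every point.

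*Proof of Theorem 3:* Use (9) with $Q=2$, so that $S=64/\lambda$. Take $g_1=\phi'(0)$. For $t\ge2$, let $J=\lceil\log_2t\rceil$, $h_j=\bar f_{2^j}$ for $0\le j<J$, and $h_J=f_t$. Note that $h_0=0$. Define $D_j$ as in Definition 3, and put
$$\varrho_j=\sqrt{\frac{2S}{\lambda2^j}},\qquad L_j=\sum_{i=1}^j2^i\big(\varrho_{i-1}+|1-y_th_{i-1}(x_t)|\big),$$
$$\gamma=\frac{768MJ^2}{\lambda^2},\qquad P_j=\min\Big\{1,\frac\gamma{L_j}\Big\}.$$
Draw $U$ uniformly from $[0,1]$ and set
$$g_t=\phi'(0)+\sum_{j=1}^J\mathbf 1_{U\le P_j}\frac{D_j}{P_j}.$$
The $P_j$ are nonincreasing, and $P_j$ involves only $h_0,\dots,h_{j-1}$. So $h_j(x_t)$ is needed only when $U\le P_j$. The estimate is conditionally unbiased, and
$$v_t\le J\sum_{j=1}^J\mathbb E\big[D_j^2(1/P_j-1)\big]\le\frac J\gamma\sum_{j=1}^J\mathbb E[D_j^2L_j].\tag{21}$$

Assume (10) at all earlier steps, and let $r_j=\|h_j-f_\lambda\|_K$. Lemma 1, (3) and $t-1\ge2^{J-1}$ give $\mathbb Er_j^2\le\varrho_j^2$ for $0\le j\le J$. Put $R_j=r_{j-1}+r_j$ and $\zeta=|1-y_tf_\lambda(x_t)|$. The variable $\zeta$ is independent of all the $r_j$.

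If $D_j\ne0$, then $|D_j|=1$, and $1$ lies between $y_th_{j-1}(x_t)$ and $y_th_j(x_t)$. Hence $\zeta\le R_j$, and $|1-y_th_{i-1}(x_t)|\le r_{i-1}+R_j$ for all $i$. By (8) and the Schwarz and Minkowski inequalities,
$$\mathbb E[D_j^2L_j]\le M\,\mathbb E\Big[R_j\sum_{i=1}^j2^i(\varrho_{i-1}+r_{i-1}+R_j)\Big]\le M\cdot3\varrho_j\cdot16\cdot2^j\varrho_j=\frac{96MS}\lambda.$$
Then (21) gives $v_t\le\lambda S/8$. This completes the induction, and Lemma 1 yields (7).

The expected cost of step $t$ is at most $\sum_j2^j\,\mathbb EP_j$. We have
$$2^jP_j\le\frac\gamma{\varrho_{j-1}+|1-y_th_{j-1}(x_t)|}\le\frac{\gamma\,(1+r_{j-1}/\varrho_{j-1})}{\varrho_{j-1}+\zeta}.$$
By (8), $\zeta$ stochastically dominates a uniform variable on $[0,1/M]$. Since $M\varrho_{j-1}\ge2^{-j/2}$,
$$2^j\,\mathbb EP_j\le2\gamma M\log\Big(1+\frac1{M\varrho_{j-1}}\Big)\le2\gamma MJ.$$
Summing over $j$ gives $2\gamma MJ^2=1536M^2J^4/\lambda^2$. ∎

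### B. Proofs of the corollaries

*Proof of Corollary 1:* By Theorem 1, budgets $B_T$ suffice exactly when $\omega(1/(\lambda\sqrt{B_T}))=O(1/T)$.

If $\phi'$ is Lipschitz, then $\omega(\delta)=O(\delta^2)$ and $B_T=T$ suffices. Conversely, if $B_T=O(T)$ suffices, then $\omega(\delta)/\delta^2$ is bounded along a sequence $\delta\to0$. By Lemma 4, $\phi$ is then a uniform limit of functions with uniformly Lipschitz derivatives, so $\phi'$ is Lipschitz.

If $\phi$ has a kink, then $\omega(\delta)\ge c\delta$, which forces $B_T$ to be at least of order $T^2$. If $\phi$ is differentiable, then $\phi'$ is uniformly continuous and $\omega(\delta)=o(\delta)$. Choosing $\delta_T$ with $\omega(\delta_T)=1/T$ gives $B_T=(\lambda\delta_T)^{-2}=o(T^2)$. ∎

*Proof of Corollary 2:* For the upper bound, apply Theorem 1 to the uniform distribution on the data set, from which any number of examples can be drawn.

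For the lower bound, draw the data set from the distribution given by Proposition 1. The vector
$$\lambda f_\lambda+\frac1T\sum_{t=1}^Ty_t\phi'(y_tf_\lambda(x_t))K_{x_t}$$
is a subgradient of the objective (2) at $f_\lambda$. By Lemma 5, it has mean zero and second moment at most $G^2/T$. Strong convexity gives $\mathbb E\|f_{\mathbf z,\lambda}-f_\lambda\|_K^2\le G^2/(\lambda^2T)$.

If an algorithm has expected accuracy $\varepsilon'$ on every data set, then (3) for the empirical measure yields
$$c\varepsilon\le\frac\lambda2\mathbb E\|\hat f-f_\lambda\|_K^2\le2\varepsilon'+\frac{G^2}{\lambda T}.$$
For $T\ge C/(\lambda\varepsilon)$ with $C$ large, the last term is at most half of the left side. ∎

*Proof of Corollary 3:* Take $B=\lambda^{-2-2\beta/q}$ in Theorem 1. Since $\omega(\delta)\le C\delta^q$, we get
$$\mathbb E\,\mathcal E(\hat f)-\mathcal E^*\le\mathbb E\Delta(\hat f)+\mathcal D(\lambda)=O(\lambda^\beta).$$
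Because $\phi''(0)>0$, the comparison theorem ([2]; see [22, Proposition A]) bounds $\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)$ by a multiple of $(\mathcal E(f)-\mathcal E^*)^{1/(2-\tau)}$. Jensen's inequality completes the proof. ∎

## VIII. CONCLUSION AND QUESTIONS

For every regular loss we have determined, up to constants, how accurately the regularizing function can be learned from given numbers of examples and kernel evaluations. The loss enters the rate only through its modulus of smoothness. For losses with Lipschitz derivative, the linear complexity sought in [22] is attainable, together with the optimal rate in the RKHS norm. For the hinge loss it is impossible in the worst case, and nearly attainable under (8).

Several questions remain.

1. Our lower bound concerns the regularized objective and the RKHS norm. Can the values of $f_\lambda$ for the hinge loss be approximated to accuracy $T^{-1/2}$ in subquadratic time for every distribution?

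2. What is the exact cost for the hinge loss when the right side of (8) is replaced by $Ms^\alpha$ with $0<\alpha<1$? Can the logarithms and the knowledge of $M$ be removed from Theorem 3?

3. Theorem 2 spends $O(H/\lambda)$ evaluations per example. Under a capacity assumption, can this be reduced to the effective dimension while keeping (7)?
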